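# A Short Proof of the Bounds for Online Weakly DR-Submodular Optimization Under Stochastic Cumulative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feng, Yang, Zhang, and Zhang stated bounds on the expected regret and budget violation for online maximization of a weakly diminishing-returns (DR) submodular function plus a concave function under a stochastic linear budget. We give a short proof that both bounds are attainable, with their stated constants, for every horizon and budget. Their update rule has to be changed, since we show that it can incur linear regret. We replace it by a penalized projection, and both bounds come from evaluating one optimality condition at two points. The regret also improves from $O(T^{3/4})$ to $O(\sqrt T)$.

**Key words:** online maximization; weakly DR-submodular; regret; stochastic constraint; proximal step

## 1 Introduction

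In online optimization, a learner picks $x_t\in\mathcal X$ in each of $T$ rounds and only then sees the utility $U_t$. Its regret is its shortfall against the best fixed decision. For concave utilities, projected gradient ascent has regret $O(\sqrt T)$ [1]. For monotone DR-submodular utilities, the same rate holds against a $1-1/\mathrm e$ fraction of the optimum, by assigning a linear learner to each step of a Frank-Wolfe path [2].

When decisions consume a budget, overspending must be controlled too. In the convex case this has been done with virtual queues, clipped multipliers, and exponential potentials [3–5]. The DR-submodular case is studied in Refs. [6–9]. Building on Ref. [7], Feng et al. [10] treat sums of a $\rho$-weakly DR-submodular function and a concave function, with random linear costs. In the notation of Section 3, their Theorems 1 and 2 state that

$$\mathbb E[\mathcal R_T^\rho]\le \frac{LD^2}{2}\sqrt T+\frac{D^2C^2}{2}T^{1/4}+T^{3/4}+2CD\sigma T^{1/4}\sqrt{T+1},\tag{1}$$

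$$\mathbb E[\mathcal C_T]\le \frac{C}{B}T^{7/4}+\frac{T^{3/2}}{B}+\frac{LD^2}{2B}T^{5/4}+\frac{D^2C^2}{2B}T+2D\sigma\sqrt{T+1}.\tag{2}$$

For the algorithm printed in Ref. [10], Formula (1) is false. Step 4 in the proof of their Lemma 1 replaces the weights $(1-\rho/K)^{K-j}$ by $1$ in front of terms that may be negative, and our Appendix gives an instance with linear regret. We therefore prove Formulas (1) and (2), in the same model and with the same constants, for an algorithm with a different update of the Frank-Wolfe directions.

The argument of Ref. [10] carries a Lagrangian with a shared multiplier through the Frank-Wolfe recursion, couples the stepsize to the penalty to cancel the squared multipliers, and extracts the violation from the resulting regret inequality. We need none of these steps. Each direction is penalized for its own overspending, so the recursion is the unconstrained one, and the violation bound uses neither the recursion nor submodularity. No queue, exponential potential, or concentration inequality appears. The only probabilistic input is the variance of a sample mean.

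The tools themselves are known. The Frank-Wolfe scheme and its recursion are from Ref. [2], and Lemma 1 is the standard gradient inequality, also proved in Ref. [10]. To our knowledge, treating the constraint separately for each direction originates in Ref. [8], where it is done with dual variables. The quadratic penalty underlies Refs. [4, 7, 10], and comparing with the origin to bound the violation is from Ref. [7]. Keeping a convex term unlinearized in the update, and the telescoping in Lemma 2, come from composite mirror descent [11]; see Ref. [12] for its use with constraints.

## 2 Preliminary

Write $[T]=\{1,\dots,T\}$ and $[a]_+=\max\{a,0\}$. The order $\preceq$ and the maximum $\vee$ act coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$.

A differentiable function $f$ on a convex set is *monotone* if $\nabla f\succeq0$. For $\rho\in[0,1]$, such a function is *$\rho$-weakly DR-submodular* if $\nabla f(x)\succeq\rho\nabla f(y)$ whenever $x\preceq y$.

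## 3 Problem Model

The horizon $T$ and budget $B>0$ are known. The utilities $U_1,\dots,U_T$ form an arbitrary fixed sequence. After playing $x_t\in\mathcal X$, the learner observes $U_t$ and a random cost vector $c_t$.

**Assumption 1**

1. The set $\mathcal X\subseteq\mathbb R^n_+$ is compact and convex, and contains $0$.
2. We have $U_t=f_t+\theta_t\ge0$ on $\mathcal X$, where both summands are differentiable and monotone, $f_t$ is $\rho$-weakly DR-submodular, and $\theta_t$ is concave.
3. The $c_t$ are bounded, nonnegative, and i.i.d., with unknown mean $c$ and covariance $\boldsymbol N$.
4. There are constants $D,L,C>0$ such that $\nabla U_t$ is $L$-Lipschitz on $\mathcal X$ and, for all $x\in\mathcal X$,
$$\|x\|\le D,\qquad \|\nabla U_t(x)\|\le C,\qquad |\langle c_t,x\rangle-B/T|\le C.$$

These are the hypotheses and constants of Ref. [10], as its proofs use them. In particular, the domain of $f_t$ contains $x\vee y$ for all $x,y\in\mathcal X$, as in Step 1 there.

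Put $\tilde c_t=\frac1t\sum_{i\le t}c_i$, $\sigma=\sqrt{\operatorname{Tr}\boldsymbol N}$, and $s=\min\{C,D\sigma\}$.

**Observation 1** For fixed $x\in\mathcal X$, the variance of $\langle c_1,x\rangle$ is at most $C^2$ and at most $D^2\sigma^2$. Averaging $t$ independent samples divides variances by $t$, so

$$\mathbb E\langle\tilde c_t-c,x\rangle^2\le\frac{s^2}{t},\qquad \mathbb E\|\tilde c_t-c\|\le\sqrt{\mathbb E\|\tilde c_t-c\|^2}=\frac{\sigma}{\sqrt t}.$$

**Definition 1** Let $x^*$ maximize $\sum_tU_t(x)$ over $\{x\in\mathcal X:\langle c,x\rangle\le B/T\}$. The regret and the constraint violation are

$$\mathcal R_T^\rho=(1-\mathrm e^{-\rho})\sum_{t=1}^TU_t(x^*)-\sum_{t=1}^TU_t(x_t),\qquad \mathcal C_T=\sum_{t=1}^T\langle c,x_t\rangle-B.$$

## 4 Proposed Algorithm

The algorithm keeps $K$ directions and plays their average. It needs neither $\rho$ nor $\sigma$.

**Algorithm 1 Online Frank-Wolfe with penalized projections**

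**Input:** $\mathcal X,T,B,C,D$, and a penalty parameter $\beta>0$.

Set $K=\lceil\sqrt T\rceil$, $\alpha=D/(C\sqrt T)$, and $v_1^{(k)}=0$ for $k\in[K]$.

**For** $t=1,\dots,T$:

1. Set $x_t^{(k)}=\frac1K\sum_{j<k}v_t^{(j)}$ for $k\in[K+1]$, and play $x_t=x_t^{(K+1)}$.
2. Observe $U_t$ and $c_t$. Set $g_t^{(k)}=\nabla U_t(x_t^{(k)})$ and $h_t(\cdot)=\langle\tilde c_t,\cdot\rangle-B/T$.
3. For each $k\in[K]$, set

$$v_{t+1}^{(k)}=\operatorname*{arg\,min}_{v\in\mathcal X}\Big\{\|v-v_t^{(k)}-\alpha g_t^{(k)}\|^2+\alpha\beta\,[h_t(v)]_+^2\Big\}.\tag{3}$$

Each $x_t^{(k)}$ is a convex combination of $0$ and the directions, so it lies in $\mathcal X$. Like an ordinary projection, Formula (3) minimizes a differentiable, strongly convex function over $\mathcal X$.

## 5 Performance Analysis

**Lemma 1** For all $x,y\in\mathcal X$, we have $\rho\,(U_t(y)-U_t(x))\le\langle\nabla U_t(x),y\rangle$.

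**Proof** Let $d=x\vee y-x$, so that $0\preceq d\preceq y$. By monotonicity and the mean value theorem, for some $\xi\in[0,1]$,

$$\rho\,(f_t(y)-f_t(x))\le\rho\,(f_t(x+d)-f_t(x))=\rho\langle\nabla f_t(x+\xi d),d\rangle\le\langle\nabla f_t(x),y\rangle.$$

Concavity and monotonicity give $\rho\,(\theta_t(y)-\theta_t(x))\le\rho\langle\nabla\theta_t(x),y-x\rangle\le\langle\nabla\theta_t(x),y\rangle$. Add the two inequalities. □

**Lemma 2** Fix $k\in[K]$ and omit it from the notation. For every realization of the costs and every $x\in\mathcal X$,

$$\sum_{t=1}^T[h_t(v_{t+1})]_+\le\frac{CDT^2}{\beta B},\tag{4}$$

$$\sum_{t=1}^T\langle g_t,x-v_t\rangle\le CD\sqrt T+\frac\beta4\sum_{t=1}^T[h_t(x)]_+^2.\tag{5}$$

**Proof** Put $r_t=[h_t(v_{t+1})]_+$. The optimality condition for Formula (3) is

$$\langle v_{t+1}-v_t-\alpha g_t+\alpha\beta r_t\tilde c_t,\;x-v_{t+1}\rangle\ge0.$$

Here $r_t\langle\tilde c_t,x-v_{t+1}\rangle=r_t(h_t(x)-r_t)$, and

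$$2\langle v_{t+1}-v_t,x-v_{t+1}\rangle=\|x-v_t\|^2-\|x-v_{t+1}\|^2-\|v_{t+1}-v_t\|^2.$$

Summing over $t$ and using $v_1=0$, we obtain

$$\sum_t\langle g_t,x-v_{t+1}\rangle+\sum_t\frac{\|v_{t+1}-v_t\|^2}{2\alpha}\le\frac{\|x\|^2}{2\alpha}+\beta\sum_tr_t\big(h_t(x)-r_t\big).\tag{6}$$

At $x=0$, the left side is at least $-CDT$ and the right side is at most $-\beta\frac BT\sum_tr_t$. This proves Formula (4).

For general $x$, apply to Formula (6) the inequalities

$$r_t(h_t(x)-r_t)\le\frac{[h_t(x)]_+^2}{4},\qquad \langle g_t,v_{t+1}-v_t\rangle\le\frac{\|v_{t+1}-v_t\|^2}{2\alpha}+\frac{\alpha C^2}{2}.$$

Since $\frac{D^2}{2\alpha}+\frac{\alpha C^2T}{2}=CD\sqrt T$, Formula (5) follows. □

**Theorem 1** Algorithm 1 satisfies

$$\mathbb E[\mathcal R_T^\rho]\le\Big(\frac{LD^2}{2}+CD\Big)\sqrt T+\frac{\beta s^2}{4}\sum_{t=1}^T\frac1t.\tag{7}$$

For $\beta=DT^{1/4}$, this bound is $O(\sqrt T)$ and implies Formula (1).

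**Proof** Let

$$\Delta_k=\sum_t\big(U_t(x^*)-U_t(x_t^{(k)})\big),\qquad Q=\frac{LD^2T}{2K}+CD\sqrt T+\frac\beta4\sum_t[h_t(x^*)]_+^2.$$

Smoothness, Formula (5), and Lemma 1 give, in turn,

$$K(\Delta_k-\Delta_{k+1})\ge\sum_t\langle g_t^{(k)},v_t^{(k)}\rangle-\frac{LD^2T}{2K}\ge\sum_t\langle g_t^{(k)},x^*\rangle-Q\ge\rho\Delta_k-Q.$$

As $Q\ge0$ and $U_t\ge0$, it follows that

$$\Delta_{K+1}\le(1-\rho/K)^K\Delta_1+Q\le\mathrm e^{-\rho}\sum_tU_t(x^*)+Q.$$

This says that $\mathcal R_T^\rho\le Q$. Feasibility of $x^*$ gives $h_t(x^*)\le\langle\tilde c_t-c,x^*\rangle$, so Observation 1 yields Formula (7).

It remains to compare constants when $\beta=DT^{1/4}$. Since $\sum_t1/t\le\sum_tt^{-3/4}\le4T^{1/4}$ and $s^2\le C\sqrt{CD\sigma}$, the last term of Formula (7) is at most $\sqrt{CD\sigma}\cdot CD\sqrt T$. Now use

$$a\,CD\sqrt T\le\frac{D^2C^2}{4}T^{1/4}+a^2T^{3/4}$$

with $a=1$ and with $a=\sqrt{CD\sigma}$ to get Formula (1). □

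**Theorem 2** Algorithm 1 satisfies

$$\mathbb E[\mathcal C_T]\le\frac{CDT^2}{\beta B}+2D\sigma\sqrt T.$$

For $\beta=DT^{1/4}$, the first term equals $CT^{7/4}/B$, so Formula (2) holds.

**Proof** The first action is $x_1=0$ and costs nothing. For $1\le t<T$, since $h_t$ is affine,

$$\langle c,x_{t+1}\rangle-\frac BT=h_t(x_{t+1})+\langle c-\tilde c_t,x_{t+1}\rangle\le\frac1K\sum_{k=1}^K[h_t(v_{t+1}^{(k)})]_++D\|\tilde c_t-c\|.$$

Sum over $t$, and apply Formula (4), Observation 1, and $\sum_tt^{-1/2}\le2\sqrt T$. □

**Remark 1** If the utilities may depend on the observed costs, then $x^*$ is random. Theorem 2 is unaffected. Formula (7) holds with $D\sigma$ in place of $s$, because $h_t(x^*)\le D\|\tilde c_t-c\|$. The regret for $\beta=DT^{1/4}$ is thus still $O(\sqrt T)$.

## 6 Conclusion

Penalizing each Frank-Wolfe direction inside its own projection separates the budget from the submodular analysis. Formula (6) controls the violation when evaluated at $0$, and the regret when evaluated at $x^*$. With $\beta=DT^{1/4}$, both bounds of Ref. [10] follow. If $B=\Omega(T)$, the choice $\beta=\sqrt T$ gives expected regret $O(\sqrt T\log T)$ and expected violation $O(\sqrt T)$.

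## Appendix: Why the Original Update Must Be Changed

This appendix is not used in the proofs above. The algorithm of Ref. [10] takes $K=\sqrt T$, $\beta=T^{1/4}$, and $\alpha=1/(\beta C^2)$, where $C$ also bounds $\|c_t\|$. In place of Formula (3), it uses

$$v_{t+1}^{(k)}=\mathcal P_{\mathcal X}\big(v_t^{(k)}+\alpha(g_t^{(k)}-\lambda_t\tilde c_t)\big),\qquad\lambda_t=\beta[h_t(x_t)]_+.\tag{8}$$

Because $\lambda_t$ is shared, the early directions can spend the whole budget and leave the later ones idle. This resembles the failure of the greedy algorithm for a submodular function minus a cost [13, Appendix A].

**Proposition 1** For arbitrarily large $T$, there are instances with $\rho=1$, $\sigma=0$, $D=\sqrt2$, $C=\sqrt5$, and $L=4$ on which the algorithm of Ref. [10] has

$$\mathcal R_T^1\ge\Big(\frac49-\frac1{\mathrm e}\Big)T-O(T^{3/4}).$$

Since $4/9>1/\mathrm e$, Formula (1) fails for that algorithm.

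**Proof** Let $\beta$ be a large multiple of $3$ and $T=\beta^4$. Then $K=\beta^2$ and $\alpha=1/(5\beta)$. Take

$$\mathcal X=\{(p,q,z)\in\mathbb R_+^3:p+q\le z\le1\},\qquad c_t=c=\Big(\frac49,\frac43,0\Big),\qquad\frac BT=\frac49-\frac1\beta.$$

The diameter of $\mathcal X$ and its largest norm are both $\sqrt2$. Each utility below is nonnegative, monotone, and $4$-smooth on $[0,1]^3$, with gradient norm at most $\sqrt5$. The run is deterministic, so utilities defined along it can be fixed in advance. Call $k$ *early* if $k\le K/3$, and *late* otherwise.

**Step 1.** For $5\beta$ rounds, let $U_t=z$. Then $\lambda_t=0$, and every direction moves to $(0,0,1)$.

**Step 2.** During the next $5\beta^3$ rounds, we maintain $v_t^{(k)}=(0,u_k,1)$, with $u_k=0$ for late $k$. In such a state, $x_t=(0,q_t,1)$ with $q_t\le1/3$, and so $\lambda_t\le1$. Choose the concave utility

$$U_t=1+\tfrac43\lambda_tq-\tfrac12\big[q_t+\tfrac13-q-z\big]_+^2.$$

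Let $w_k$ be the value of $[q_t+\frac13-q-z]_+$ at $x_t^{(k)}$. At that point $z=(k-1)/K$ and $q\le q_t$, with $q=q_t$ for late $k$. Hence $w_k\ge1/K$ for early $k$, and $w_k=0$ for late $k$. Moreover,

$$g_t^{(k)}-\lambda_tc=\big(-\tfrac49\lambda_t,\;w_k,\;w_k\big).$$

Formula (8) returns $(0,\min\{1,u_k+\alpha w_k\},1)$, since this point is the projection onto $[0,1]^3\supseteq\mathcal X$ and lies in $\mathcal X$. After these $K/\alpha$ rounds, the early directions equal $(0,1,1)$ and the late ones equal $(0,0,1)$.

**Step 3.** In all remaining rounds, let

$$U_t=1-(1-p)(1-q)^2.$$

Its second partial derivatives are nonpositive on $[0,1]^3$, so it is DR-submodular. In the state just reached, $x_t=(0,\frac13,1)$ and $\lambda_t=1$. Write the second coordinate of $x_t^{(k)}$ as $\frac13-d_k$, where $0\le d_k\le\frac13$. Then

$$g_t^{(k)}-\lambda_tc=d_k\big(\tfrac43+d_k,\;2,\;0\big).$$

For late $k$, this vector is zero. For early $k$, its inner product with points of $\mathcal X$ is maximized at the current direction $(0,1,1)$. Thus no direction moves again, and the algorithm earns $5/9$ per round.

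The point $(1-\frac9{4\beta},0,1)$ costs exactly $B/T$ and earns $1-\frac9{4\beta}$ in each round of Step 3. Steps 1 and 2 last $O(T^{3/4})$ rounds and have bounded utilities. Therefore $\mathcal R_T^1\ge(1-\frac1{\mathrm e}-\frac59)T-O(T^{3/4})$. □
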